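# Mixing Exponents of Quadratic Gibbs Samplers on a Cube without Spurious Stationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coordinate Gibbs sampler for a density proportional to $e^{-aq}$ on $[0,1]^d$ is known to mix in $\Theta(a)$ steps when $q$ is the quadratic energy of a fixed graph with nonnegative weights, not all zero. We determine what becomes of this exponent when convexity is weakened to the condition that every first-order stationary point on the cube is a global minimizer. For each fixed quadratic $q$ with this property, the worst-start total-variation mixing time is $a^\gamma$, up to powers of $\log a$, as $a\to\infty$. As $q$ and $d$ vary, the values of $\gamma$ are exactly $0$, $1/2$ and all rational numbers at least $1$. Convex quadratics give only $0$ and $1$. Every rational exponent above $1$ is attained by arbitrarily small perturbations of a graph energy. The proof expresses $\gamma$ through finitely many linear programs, which balance diffusion against entropic bottlenecks.

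## 1 Model and main result

Let $q$ be a real polynomial of degree at most two, normalized to have minimum $0$ on $Q=[0,1]^d$. Put
$$\pi(dx)=Z^{-1}e^{-aq(x)}\,dx\quad(x\in Q),\qquad M=\{x\in Q:q(x)=0\}.$$
The kernel $P_i$ redraws coordinate $i$ from its conditional law, and $P=d^{-1}\sum_iP_i$. The mixing time $t_{\rm mix}$ is the least $t$ with $\sup_x\mathrm{TV}(P^t(x,\cdot),\pi)\le1/4$. We also use
$$\mathcal E(f)=\frac1d\sum_i\int(f-P_if)^2\,d\pi,\qquad t_{\rm rel}=\sup_f\frac{\mathrm{Var}_\pi f}{\mathcal E(f)}.$$

For a graph energy $q=\sum_{i<j}c_{ij}(x_i-x_j)^2$ with $c_{ij}\ge0$ not all zero, Ferudun [1] obtained $t_{\rm mix}=\Theta(a)$. That result follows work of Gerencsér [2] and of Gerencsér and Ottolini [3]. Its upper bound uses the entropy method of Ascolani, Lavenant and Zanella [4], and therefore convexity. We ask how far convexity can be relaxed.

Call $x\in Q$ *stationary* if $\nabla q(x)\cdot(x'-x)\ge0$ for all $x'\in Q$. Call $q$ *benign* if all its stationary points lie in $M$. Convex quadratics are benign. For every benign $q$, greedy coordinate minimization converges geometrically from every start (Lemma 2.2).

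For Langevin diffusions, related conditions are known to give bounds as good as the convex ones. Chewi and Stromme [5] treat Polyak–Łojasiewicz potentials with one minimizer. Gong, He and Shen [6] obtain a temperature-independent Poincaré bound, the analogue of $O(a)$ Gibbs steps, for a class whose minimizers form a smooth closed manifold. Chen and Sridharan [7] reduce the problem to a neighborhood of the minimizers. Wang, Chen and Chewi [8] allow hard walls and assume a unique mode. Wang and Zhu [9] allow singular wells separated by a positive energy barrier. In our setting there is no energy barrier, but $M$ can be a union of polytopes of different dimensions.

Put $\kappa=1$ if some coordinate $i$ with $\partial_{ii}q>0$ is nonconstant on $M$, and $\kappa=0$ otherwise.

**Theorem 1.1.** *For every benign quadratic $q$ there are a rational number $\gamma=\gamma(q)\ge0$ and a constant $C$ such that, for all large $a$,*
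$$a^\gamma(\log a)^{-C}\le t_{\rm mix}\le a^\gamma(\log a)^C.$$
*The same bounds hold for $t_{\rm rel}$. If $\kappa=1$, then $\gamma\ge1$. If $\kappa=0$, then $2\gamma$ is an integer. If $q$ is convex, then $\gamma=\kappa$.*

**Theorem 1.2.** *For every rational $\beta>1$ there are a dimension $d$, a graph energy $q_0$ with weights in $\{0,1\}$, and a quadratic $q_1$ such that $q_0+\epsilon q_1$ is benign and has exponent $\beta$ for every fixed $\epsilon>0$.*

**Corollary 1.3.** *The set of exponents of benign quadratics, over all dimensions, is*
$$\{0,\tfrac12\}\cup\big(\mathbb Q\cap[1,\infty)\big).$$

In particular, no fixed power of $a$ bounds the mixing time throughout this class. Sections 2–5 prove a formula for $\gamma$, Section 6 constructs the examples, and Section 7 completes the classification.

Throughout, $\delta=1/a$ and $a$ is large. Constants do not depend on $a$. We write $\lesssim$ and $\asymp$ for comparison up to constants, and $\preceq$ for an inequality up to a power of $\log a$.

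## 2 Descent from every starting point

The first lemma is a version of the simplicial partitions used to test copositivity [11].

**Lemma 2.1.** *Given finitely many quadratics that are nonnegative on a cube, the cube has a triangulation with the following property. Each of the quadratics is comparable, up to constants, to a sum of products $\lambda_v\lambda_w$ of barycentric coordinates.*

*Proof.* Let $g$ be one of the quadratics. On a face of the cube, the set where the tangential gradient of $g$ vanishes is a polytope on which $g$ is constant. It contains every zero in the relative interior of that face. Hence the zero set is a finite union of polytopes. Triangulate so that all the zero sets are subcomplexes, and subdivide barycentrically. Each zero set now meets each simplex in a face, possibly empty.

Let $B$ be the symmetric biaffine form with $B(x,x)=g(x)$. Then $g=\sum_{v,w}B(v,w)\lambda_v\lambda_w$. If $g(v)=0$, nonnegativity along the segment from $v$ to $w$ gives $B(v,w)\ge0$. The terms in which neither vertex is a zero add up to $t^2g(x_+)$. Here $t=\sum_{g(v)>0}\lambda_v$, and $x_+$ lies in the face spanned by the vertices that are not zeros. On that face $g\asymp1$, so these terms may be replaced by $t^2$. All coefficients are then nonnegative. $\square$

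Applied to $q$, this proof gives $t^2\lesssim q(x)$ and, when $t<1$, a representation
$$x=(1-t)x_0+tx_+,\qquad x_0\in M,\quad x_+\in Q.\tag{1}$$
In particular $\mathrm{dist}(x,M)^2\lesssim q(x)$. From now on $q$ is benign. The descent estimate below is of the kind proved by Luo and Tseng [12].

**Lemma 2.2.** *The set $M$ is connected. From every $x$, a change of one coordinate lowers $q$ by a fixed fraction of $q(x)$. For some $c>0$,*
$$Pq\le(1-c)q+C\delta.\tag{2}$$

*Proof.* Let $T$ be a projected gradient step of small fixed size. It is continuous, fixes $M$, and strictly lowers $q$ off $M$. By compactness, $q\circ T^n\to0$ uniformly. Thus $M=\bigcap_nT^n(Q)$ is a decreasing intersection of connected compact sets, and is connected.

The largest decrease available along a coordinate is continuous in $x$ and positive off $M$. For the second assertion we may therefore assume that $q(x)$ is small, so that $t\le1/3$ in (1). The quadratic $\phi(\theta)=q(x_0+\theta(x-x_0))$ is then nonnegative on $[0,3]$ and vanishes at $0$. Hence
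$$\phi'(1)=\tfrac12\phi(1)+\tfrac16\phi(3)\ge\tfrac12q(x).$$
Some $i$ satisfies $\partial_iq(x)(x-x_0)_i\ge q(x)/(2d)$. Since $|x-x_0|^2\lesssim q(x)$, moving this coordinate a fraction $\theta$ towards $x_0$ lowers $q$ by at least $(\theta/(2d)-C\theta^2)q(x)$. Choose $\theta$ small.

For (2), it remains to show that a quadratic $g$ with minimum $0$ on $[0,1]$ has mean $O(\delta)$ under the density proportional to $e^{-ag}$. This follows by summing over level sets, using
$$|\{g\le j\delta\}|\le4j\,|\{g\le\delta\}|\qquad(j\ge1).$$
For convex $g$, that inequality follows by dilation. For concave $g$, we may assume $g(0)=0$ and use $g'(0)t(1-t)\le g(t)\le g'(0)t$. $\square$

**Lemma 2.3.** *We have $t_{\rm rel}\lesssim t_{\rm mix}\lesssim t_{\rm rel}\log a$. If $C_0$ is large and $\Omega=\{q\le C_0\delta\}$, then all $f\in L^2(\pi)$ satisfy*
$$\int f^2d\pi\lesssim\mathcal E(f)+\int_\Omega f^2d\pi.\tag{3}$$

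*Proof.* After $jt_{\rm mix}$ steps the total-variation distance is at most $2^{-j}$. The spectrum of $P$ on mean-zero functions therefore lies in $[0,2^{-1/t_{\rm mix}}]$, which gives $t_{\rm rel}\le2t_{\rm mix}$.

For the other bound we use the coverage decomposition of [1]. By (2), the expected energy is $O(\delta)$ at all times after $C\log a$, from any start. In a further $m_0=\lceil d\log(16d)\rceil$ steps, all coordinates are updated with probability at least $15/16$. Each conditional density is $O(a)$, because $q$ is Lipschitz. Multiplying these densities and integrating out the overwritten values shows that the covered branch has density $O(a^{m_0})$. By Markov's inequality, we lose at most another $1/16$ by restricting to $\{q\le C\delta\}$, where $\pi$ has density $\gtrsim1$. The remaining branch, once normalized, has density at most $a^C$ relative to $\pi$. It is within $1/8$ of $\pi$ after $O(t_{\rm rel}\log a)$ more steps.

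For (3) we use the Lyapunov argument of [13]. Put $W=1+aq$. Reversibility and the arithmetic–geometric mean inequality give $\int fPf\,d\pi\le\int f^2(PW/W)\,d\pi$. By (2), $\mathcal E(f)\ge\int f^2(c-C/W)\,d\pi$, which implies (3). $\square$

## 3 A formula for the exponent

Partition the coordinates into blocks, each labelled *fast* or *slow*. A fast block is a single coordinate. A slow block consists of coordinates with $\partial_{ii}q>0$, and slow blocks are allowed only if $\kappa=1$. Triangulate the cube of each block, and let $\mathcal V$ be the disjoint union of the vertex sets. Vertices inherit the label of their block.

From here on, $\lambda_v(x)$ denotes the barycentric coordinates, rescaled so that the largest in each block is $1$. These functions are Lipschitz. We call the data a *presentation* of $q$ if, for some finite $\Lambda\subset\mathbb N_0^{\mathcal V}$,
$$q\asymp\sum_{\mu\in\Lambda}\lambda^\mu\quad\text{on }Q,\qquad\lambda^\mu=\prod_v\lambda_v^{\mu_v}.\tag{4}$$

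**Lemma 3.1.** *Every benign quadratic has a presentation.*

*Proof.* For a corner $\sigma$ of a cube, put $\chi_\sigma(y)=\prod_iy_i^{\sigma_i}(1-y_i)^{1-\sigma_i}$.

If $\kappa=1$, let the coordinates $z$ with $\partial_{ii}q>0$ form one slow block, and let the others $y$ be fast. Multiaffine interpolation gives
$$q(y,z)=\sum_\sigma\chi_\sigma(y)q(\sigma,z)+\tfrac12\sum_i|\partial_{y_iy_i}q|\,y_i(1-y_i).$$
Apply Lemma 2.1 to the functions $q(\sigma,\cdot)$.

If $\kappa=0$, let $z$ be the coordinates with $\partial_{ii}q\ne0$, and $y$ the others. A strictly concave coordinate takes only the values $0$ and $1$ on the connected set $M$. Hence $z$ has a constant value $z^*$ on $M$. Put $u_j=|z_j-z_j^*|$, so that $|u|^2\lesssim q$. If $q(\sigma,z^*)>0$, then $q(\sigma,\cdot)\asymp1$. Otherwise $(\sigma,z^*)$ is stationary, and $q(\sigma,z)=\sum_j|\partial_{z_j}q(\sigma,z^*)|u_j+O(|u|^2)$, where the derivative vanishes if $0<z_j^*<1$. Interpolating in $y$ gives
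$$q\asymp\sum_ju_j^2+\sum_\sigma\chi_\sigma(y)\Big(q(\sigma,z^*)+\sum_{j:\,z_j^*\in\{0,1\}}|\partial_{z_j}q(\sigma,z^*)|\,u_j\Big).\tag{5}$$
Make every coordinate fast, and subdivide the interval of $z_j$ at $z_j^*$. $\square$

Fix any presentation. A *chart* $\alpha$ chooses in each block a top-dimensional simplex and one of its vertices, the *leader*. Let $\Delta\subset\mathcal V$ be the set of vertices of the chosen simplices. The chart covers the part of $Q$ where $\lambda_v=1$ at the leaders and $\lambda_v=0$ off $\Delta$. The other $d$ values $\lambda_v\in[0,1]$ are bi-Lipschitz coordinates there. Define
$$\mathcal T_\alpha=\{s\in[0,1]^{\mathcal V}:\ s_v=0\text{ at leaders},\ s_v=1\text{ off }\Delta,\ \mu\cdot s\ge1\text{ for all }\mu\in\Lambda\},$$
and $\mathcal T=\bigcup_\alpha\mathcal T_\alpha$. The *height* of $s\in\mathcal T_\alpha$ is
$$e(s)=\sum_{v\in\Delta}s_v=\sum_{v\in\mathcal V}s_v-|\mathcal V\setminus\Delta|,$$
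which does not depend on the chart. The point $s$ represents the region where $\lambda_v\approx\delta^{s_v}$. That region has energy $O(\delta)$ and volume about $\delta^{e(s)}$.

There are three kinds of *move* between $s,s'\in\mathcal T$:

- a *slide*, if both points lie in one $\mathcal T_\alpha$;
- a *fast jump*, if they differ only in one fast block;
- a *short jump*, if they differ only at slow vertices $v$ with $s_v,s_v'\ge1/2$.

For a set $D$ of slow vertices, put
$$e_D(s)=e(s)+\max_{v\in D}(1-2s_v)_+,\qquad e_\emptyset=e.$$
This is a convex function. Its second term reflects the $a^{1-2s_v}$ steps needed to diffuse over distance $\delta^{s_v}$. The *cost* of a move is $\max\{e_D(s),e_D(s')\}$, where $D$ is the set of slow vertices at which $s$ and $s'$ differ. Thus every move costs at most $\max\{e(s),e(s')\}+\kappa$.

The cost of a path is the largest cost of its moves. Let $H(s,s')$ be the infimum of the costs of paths from $s$ to $s'$, and set
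$$\gamma=\max\Big\{\kappa,\ \sup_{s,s'\in\mathcal T}\big[H(s,s')-\max\{e(s),e(s')\}\big]\Big\}.\tag{6}$$
This has the form of the Holley–Stroock critical depth [10], with volume exponents in place of energies and a cost that depends on direction.

**Lemma 3.2.** *The infimum $H(s,s')$ is finite and is attained by a path of uniformly bounded length. The number $\gamma$ is rational. If $\gamma>\kappa$, the supremum in (6) is attained.*

*Proof.* The map $x\mapsto\mathbf 1-\lambda(x)$ sends $M$ continuously into $\mathcal T$. Its image meets every nonempty $\mathcal T_\alpha$. Indeed, each monomial then involves a nonleader, so the point formed by the leaders belongs to $M$. Hence $\mathcal T$ is connected, and slides join any two of its points.

Among the paths of cost at most $h$ between two points, take a shortest one. Let $D$ be the set of slow vertices whose entries change along it. We bound its length by induction on $|D|$. Call a point $s$ of the path *free* if $e_D(s)\le h$. Two free points in the same chart are joined by a slide of cost at most $h$, so they are consecutive. There are thus at most two free points per chart. If $D$ is empty, all points are free.

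Let $s$ be nonfree, and let $v\in D$ minimize $s_v$. No move of cost at most $h$ into or out of $s$ changes this entry. If the next point $s'$ is also nonfree, with minimizing vertex $v'$, then
$$s_v'=s_v\le s_{v'}=s_{v'}'.$$
So $v$ is minimizing at $s'$ too, and its entry is constant along the whole run of nonfree points. That run is a shortest path with a smaller set $D$, which completes the induction.

Now fix the length of a path, the chart of each point, the type of each move and the entries that it may change. Minimizing the cost is then a linear program with rational coefficients. There are finitely many such programs, so $H$ is attained and is rational at rational endpoints.

Finally, choose a rational minimizer $s^\alpha$ of $e$ in each nonempty chart. For $s\in\mathcal T_\alpha$ and $s'\in\mathcal T_{\alpha'}$,
$$H(s,s')\le\max\{e(s)+\kappa,\ H(s^\alpha,s^{\alpha'}),\ e(s')+\kappa\}.$$
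Thus (6) is unchanged if the supremum is restricted to the finitely many points $s^\alpha$. $\square$

**Proposition 3.3.** *For every presentation, $a^\gamma\preceq t_{\rm rel}\preceq a^\gamma$.*

The next two sections prove this proposition.

## 4 Upper bound by random paths

We use a continuous form of the path method [14]. Fix a bounded Borel function $f$ and a constant $R$, large enough to dominate the $O(\cdot)$ bounds on energies and step sizes below. Call two points *adjacent* if they differ in only one coordinate or are at distance at most $R\sqrt\delta$.

**Lemma 4.1.** *There is a function $G\ge0$ with $\int G^2d\pi\lesssim\mathcal E(f)$ such that $|f(x)-f(x')|\le G(x)+G(x')$ for all adjacent $x,x'$.*

*Proof.* Cover $Q$ by axis-parallel boxes $B\subset Q$ of side $O(\sqrt\delta)$, with bounded overlap, so that every pair at distance at most $R\sqrt\delta$ lies in one box. On $B$, the function $aq$ is affine up to $O(1)$. Hence $\pi|_B$ is comparable to a product measure. Apply the Efron–Stein inequality to that measure. Since $P_if$ does not depend on $x_i$, we obtain a constant $c_B$ with
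$$\int_B(f-c_B)^2d\pi\lesssim\sum_i\int_B(f-P_if)^2d\pi.$$
Take $G^2=\sum_B1_B(f-c_B)^2+\sum_i(f-P_if)^2$. $\square$

Put $\mathcal G=\int_{\{q\le R\delta\}}G^2dx$, so that $\mathcal G\lesssim Z\mathcal E(f)$. Suppose that $Y_0,\dots,Y_L$ are random points of $\{q\le R\delta\}$, each with Lebesgue density $O(A)$, and that consecutive points are adjacent. Cauchy–Schwarz gives
$$\mathbb E\big(f(Y_0)-f(Y_L)\big)^2\lesssim L^2A\,\mathcal G.\tag{7}$$
By (3), the upper bound follows once we find a constant $c$ with
$$\int_\Omega(f-c)^2dx\preceq a^\gamma\mathcal G.\tag{8}$$

Choose $C_1\ge1$ such that $\lambda^\mu\le C_1\delta$ on $\Omega$ for all $\mu\in\Lambda$. Let $U_v$, $v\in\mathcal V$, be independent and uniform on $[1,4C_1+1]$. For $s\in\mathcal T_\alpha$, let $X_s$ be the point whose barycentric coordinates in each block are proportional to
$$\xi_v=\delta^{s_v}U_v-\delta\quad(v\in\Delta),\qquad\xi_v=0\quad(v\notin\Delta).$$
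The same variables $U_v$ are used for all $s$ and all charts. By (4), $q(X_s)=O(\delta)$. Given the variables at the leaders, the map from the other $\xi_v$ to $X_s$ is injective with Jacobian $\asymp1$. So $X_s$ has density $O(a^{e(s)})$.

*Covering $\Omega$.* Take $x\in\Omega$ and a chart containing it. For each nonleader $v\in\Delta$, let $\delta^{s_v}$ be the largest number $2^j\delta$, $j\in\mathbb N_0$, not exceeding $\max\{\delta,\lambda_v(x)/C_1\}$. This defines a point $s\in\mathcal T_\alpha$. Indeed, every monomial involves a nonleader, and either one of its entries $s_v$ equals $1$ or $\delta^{\mu\cdot s}\le\lambda^\mu/C_1\le\delta$.

Whenever the leaders have $\xi_v\in[1,2]$, the values of the other $U_v$ that produce $X_s=x$ lie in $[1,4C_1+1]$. Hence $X_s$ has density $\gtrsim a^{e(s)}$ at $x$. Only $O((\log a)^d)$ choices of $s$ and chart arise. Summing over them gives
$$\int_\Omega(f-c)^2dx\lesssim\sum_sa^{-e(s)}\,\mathbb E\big(f(X_s)-c\big)^2.\tag{9}$$

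*Realizing a move.* We claim that a move of cost $h$ satisfies
$$\mathbb E\big(f(X_s)-f(X_{s'})\big)^2\preceq a^h\mathcal G.\tag{10}$$
A change of chart at fixed $s$, or a short jump, displaces the random point by $O(\sqrt\delta)$. A fast jump changes only one coordinate, provided we keep the same simplices in the other blocks. In these cases (7) applies with $L=1$.

Cut a slide into $\lceil\log a\rceil$ equal pieces. On a piece starting at $t$, each $\delta^{s_v}$ varies by a bounded factor. The energy and density bounds therefore hold in whichever order the entries are changed. Change the fast blocks one at a time. Then change the slow entries in $L=\lceil\max_{v\in D}\delta^{t_v-1/2}\rceil$ equal steps, each of which displaces the point by $O(\sqrt\delta)$. By (7), the piece contributes $O(a^{e_D(t)}\mathcal G)$. Convexity gives $e_D(t)\le h$, and (10) follows.

*Conclusion.* Let $s^*$ minimize $e$ on $\mathcal T$, and put $c=\mathbb Ef(X_{s^*})$. Replace $U$ by an independent copy, first in the fast blocks one at a time, then in the slow blocks by linear interpolation in $\lceil\sqrt a\rceil$ steps. The interpolated variables are independent and have bounded densities. So (7) gives $\mathrm{Var}\,f(X_{s^*})\lesssim a^{e(s^*)+\kappa}\mathcal G$.

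By (6), $H(s,s^*)\le e(s)+\gamma$. Lemma 3.2 and (10) now give $\mathbb E(f(X_s)-c)^2\preceq a^{e(s)+\gamma}\mathcal G$. Inserting this in (9) proves (8).

## 5 Lower bound by random rounding

We first show that $a^\kappa\preceq t_{\rm rel}$. Only $\kappa=1$ needs proof. Suppose that $\partial_{ii}q>0$ and that $x_i$ takes values $b<b'$ on $M$. Put $F(t)=\pi(x_i>t)$. After reflecting the coordinate if necessary, $F((b+b')/2)\le1/2$. A $\delta$-neighborhood of a minimizer shows that $F(b'-\delta)\gtrsim\delta^d$.

Cut the interval between these two points into $\lceil C\log a\rceil$ pieces of equal length $\ell$. If $C$ is large, some piece $[t,t+\ell]$ has $F(t+\ell)\ge F(t)/2$. The function $f=\min\{1,(x_i-t)_+/\ell\}$ then has variance at least $F(t)/4$. The conditional law of $x_i$ is strongly log-concave, so the Brascamp–Lieb inequality bounds its Poincaré constant by $\delta/\partial_{ii}q$. Hence $\mathcal E(f)\lesssim\delta\ell^{-2}F(t)$, and $t_{\rm rel}\gtrsim a/(\log a)^2$.

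Now suppose that $\gamma>\kappa$. Choose $s^0,s^1$ attaining (6), and put $h=H(s^0,s^1)$. Let $\Omega'=\{q\le\delta(\log a)^2\}$, and choose an integer $n$ with $2^{-n}\asymp\delta(\log a)^3$. For $x\in\Omega'$ and $\omega\in[0,1)$, define
$$\ell_v(x)=\min\{n,-\log_2\lambda_v(x)\},\qquad S_\omega(x)_v=\lfloor\ell_v(x)+\omega\rfloor/n.$$
On $\Omega'$ we have $\lambda^\mu=o(2^{-n})$. The constraints $\mu\cdot s\ge1$ therefore hold for $S_\omega(x)$, and they still hold if entries with $\ell_v<n$ are lowered by $1/n$. In particular $S_\omega(x)\in\mathcal T_\alpha$ for every chart $\alpha$ containing $x$.

With $\omega$ uniform, our test function is
$$f(x)=\mathbb P\big(H(s^0,S_\omega(x))<h\big)\quad(x\in\Omega'),\qquad f=0\text{ off }\Omega'.$$
Partition $\Omega'$ into cells according to the value $k=S_0(x)$. There are at most $(n+1)^{|\mathcal V|}$ cells, and cell $k$ has volume $O(2^{-ne(k)})$.

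**Lemma 5.1.** *Let $x,x'\in\Omega'$ differ in one coordinate and lie in cells $k,k'$. With $\bar e=\max\{e(k),e(k')\}$,*
$$|f(x)-f(x')|^2\lesssim2^{-n(h-\bar e)}.$$

*Proof.* We may assume that $h-\bar e>C/n$ for a large constant $C$. Put $s=S_\omega(x)$ and $s'=S_\omega(x')$. Concatenation of paths shows that $|f(x)-f(x')|\le\mathbb P(H(s,s')\ge h)$. If the coordinate is fast, a fast jump gives $H(s,s')\le\bar e+O(1/n)<h$, and this probability is zero.

Suppose that it is slow. Nonnegativity of $q$ at the midpoint, together with $\partial_{ii}q>0$, gives $|x-x'|\lesssim\sqrt\delta\log a=o(2^{-n/2})$. Consequently
$$|\ell_v(x)-\ell_v(x')|\le\min\{1,2^{\ell_v(x)-n/2}\}\quad\text{if }\min\{\ell_v(x),\ell_v(x')\}\le n/2+1.\tag{11}$$
Let $J$ be the set of vertices with $s_v\ne s_v'$ and $\min\{s_v,s_v'\}<1/2$. For $v\in J$, (11) gives $|s_v-s_v'|=1/n$ and $\ell_v(x)<n$.

Let $t$ agree with $s'$ on $J$ and with $s$ elsewhere, and consider the path
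$$s\ \to\ \min\{s,t\}\ \to\ t\ \to\ s',$$
with the minimum taken entrywise. All four points satisfy the monomial constraints. The first move is a slide in a chart of $x$. The second is a slide in the chart with the same simplices and the leaders of $x'$, which belong to those simplices because their coordinates at $x$ are positive. The third is a short jump. Hence
$$H(s,s')\le\bar e+\max_{v\in J}\big(1-2\ell_v(x)/n\big)_++O(1/n).$$
Thus $H(s,s')\ge h$ requires $s_v\ne s_v'$ at a vertex with $1-2\ell_v(x)/n\ge h-\bar e-O(1/n)>0$. For each such vertex, this event has probability at most $|\ell_v(x)-\ell_v(x')|$. By (11), that is $O(2^{-n(h-\bar e)/2})$. $\square$

By reversibility, the stationary flow between two cells is at most the smaller of their masses, which is $O(Z^{-1}2^{-n\bar e})$. Summing Lemma 5.1 over pairs of cells gives
$$Z\mathcal E(f)\preceq2^{-nh}+e^{-(\log a)^2}\preceq a^{-h}.$$

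For $j=0,1$, take a chart containing $s^j$. Let $B_j$ be the set of points of $Q$ in that chart with $\delta^{s^j_v}/2\le\lambda_v\le\delta^{s^j_v}$ for all nonleaders $v\in\Delta$. On $B_j$ the energy is $O(\delta)$, so $Z\pi(B_j)\asymp a^{-e(s^j)}$. Also $S_\omega(x)=s^j+o(1)$ there, so a slide joins these two points at cost at most $e(s^j)+\kappa+o(1)<h$. It follows that $f=1$ on $B_0$ and $f=0$ on $B_1$. Therefore
$$Z\,\mathrm{Var}_\pi f\gtrsim a^{-\max\{e(s^0),e(s^1)\}}=a^{\gamma-h}.$$
This proves $a^\gamma\preceq t_{\rm rel}$ and completes the proof of Proposition 3.3.

## 6 A staircase for every rational exponent

In the example, a family of diffusing coordinates is held by entropy at size $a^{-1/2}$. The chain escapes by diffusing out to a size $a^{-\rho}$ and then crossing a staircase of entropic steps. The first task becomes harder as $\rho$ decreases, and the second becomes easier. We choose the steps so that the two balance at a prescribed rational $\rho_*$.

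*Proof of Theorem 1.2.* Choose an integer $b\ge1$ with $2\beta<b+2\le3\beta$, and put
$$\rho_*=\frac12-\frac\beta{b+2}\in\Big(0,\frac16\Big].$$
Since $\rho_*$ is rational, there are integers $m>b$ and $m'\ge0$ with $m\rho_*-m'/2=1-2\rho_*$.

Arrange $m$ up steps of size $\rho_*$ and $m'$ down steps of size $1/2$ into a walk from $0$. Step down whenever the current value is at least $1/2$ and a down step remains; otherwise step up. This rule can always be followed, because the value exceeds $1/2$ once all up steps are used. While down steps remain, the value is less than $1/2+\rho_*\le1-2\rho_*$. So the walk stays in $[0,1-2\rho_*]$, and it ends at $1-2\rho_*$ after $I=m+m'$ steps.

Append $\lceil2\beta\rceil$ further down steps, and let $L$ be the total length. Put $k=m-b$. For $-1\le i\le L+1$, define
$$w_i(\rho)=\rho\,\#\{\text{up steps }j\le i\}-\tfrac12\#\{\text{down steps }j\le i\},\qquad E_i(\rho)=b(\tfrac12-\rho)+w_i(\rho).$$
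The construction gives
$$E_i(\rho_*)+1-2\rho_*=\beta+w_i(\rho_*),\qquad E_i(\rho_*)\le\beta,\qquad E_I(\rho)=\beta+k(\rho-\rho_*).\tag{12}$$
Moreover $w_i(\rho_*)\ge0$ for $i\le I$, and $E_{L+1}(0)\le E_{L+1}(\rho_*)\le0$.

*The energy.* Use coordinates $z_l,z_l'$ for $1\le l\le k$, together with $y_0,\dots,y_{L+1}$ and $u_1,\dots,u_L$. Set
$$q_0=\sum_{l=1}^k(z_l-z_l')^2,$$
$$q_1=\sum_{0\le i<j\le L+1}(1-y_i)y_j+\sum_{j\text{ up}}u_j\Big(u_j+y_j+\sum_lz_l\Big)+\sum_{j\text{ down}}u_j(u_j+1-y_j),$$
and $q=q_0+\epsilon q_1$.

At a stationary point $u=0$, since $u_j>0$ would give $\partial_{u_j}q>0$. Then $z_l=z_l'$, since otherwise the larger of the two would have a positive derivative. With $u=0$ we also have
$$\partial_{y_{j+1}}q-\partial_{y_j}q=\epsilon(1-y_j+y_{j+1})\ge0.$$
If $i<j$, $y_i<1$ and $y_j>0$, this gives $\partial_{y_j}q>\partial_{y_i}q$, whereas stationarity requires $\partial_{y_i}q\ge0\ge\partial_{y_j}q$. Hence $q=0$ at every stationary point, so $q$ is benign. Clearly $\kappa=1$.

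*The presentation.* Make each pair $(z_l,z_l')$ a slow block, triangulated along its diagonal, and make all other coordinates fast. In each square, $|z_l-z_l'|\asymp\lambda_{10}+\lambda_{01}$ and $z_l\asymp\lambda_{11}+\lambda_{10}$. So (4) holds.

For $s\in\mathcal T$, let $r_l$ be the entry at the vertex $11$ of square $l$, and put $\rho=\min\{1/2,r_1,\dots,r_k\}$. Let $p_j,\bar p_j,t_j$ be the entries corresponding to the factors $y_j,1-y_j,u_j$. The monomial constraints are $s_{10},s_{01}\ge1/2$ in each square, together with
$$\bar p_i+p_j\ge1\ \ (i<j),\qquad t_j\ge\begin{cases}1-\min\{p_j,\rho\},&j\text{ up},\\1-\min\{\bar p_j,1/2\},&j\text{ down}.\end{cases}\tag{13}$$

Since $\min\{p_j,\bar p_j\}=0$, every nonempty chart has a *phase* $i\in\{-1,\dots,L+1\}$: its leaders impose $p_j=0$ for $j\le i$ and $\bar p_j=0$ for $j>i$. A point belongs to at most two phases, and these are consecutive. In phase $i$, (13) forces $\bar p_j=1$ for $j<i$ and $p_j=1$ for $j>i+1$.

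The $y$ blocks thus contribute at least $L+1$ to the height. The $u$ blocks contribute at least $L-m\rho+w_i(\rho)$, and the squares at least $k(\rho+1/2)$. Subtract a fixed constant from all heights and costs, which does not affect (6). We obtain
$$e(s)\ge E_i(\rho)\quad\text{in phase }i.\tag{14}$$

Equality holds at the following point $s(i,\rho)$. In every square take $(s_{00},s_{11},s_{10},s_{01})=(0,\rho,1/2,1)$. Take $\bar p_i=p_{i+1}=1/2$, except in the two end phases, where the one remaining $y$ entry is $0$. Take each $t_j$ as small as (13) allows.

Phases $i-1$ and $i$ meet where $p_i=\bar p_i=0$. With the same entries in the squares, the least height there is $\max\{E_{i-1}(\rho),E_i(\rho)\}$. Two slides that change no slow entry therefore give
$$H\big(s(i-1,\rho),s(i,\rho)\big)\le\max\{E_{i-1}(\rho),E_i(\rho)\}.\tag{15}$$
Put $s^0=s(0,1/2)$ and $s^1=s(L+1,0)$, so that $e(s^0)=0\ge e(s^1)$.

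*The exponent is at least $\beta$.* We claim that a path from $s^0$ of cost less than $\beta$ keeps $\rho>\rho_*$ and never enters phase $I$. Consider the first move that violates the claim. By (12) and (14), it cannot enter phase $I$ with $\rho>\rho_*$. Jumps preserve $\rho$ and change the phase by at most one. So the move is a slide in a phase $i<I$ that reaches $\rho\le\rho_*$.

At some point of this slide $\rho=\rho_*$, and an entry $r_l$ changed by the slide equals $\rho_*$. By convexity of $e_D$, the slide costs at least
$$E_i(\rho_*)+1-2\rho_*=\beta+w_i(\rho_*)\ge\beta.$$
This contradiction proves the claim. Hence $H(s^0,s^1)\ge\beta$, and $\gamma\ge\beta$.

*The exponent is at most $\beta$.* It suffices to show that $H(s,s^1)\le e(s)+\beta$ for all $s$. From a point in phase $i$, a slide and a short jump lead to $s(i,\rho)$. A further slide leads to an endpoint $\rho\in\{0,1/2\}$ at which the affine function $E_i$ is least. These moves do not increase the height, and they cost at most $e(s)+1$.

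If that endpoint is $0$, then (15) leads to $s^1$ at cost at most $e(s)$, because $E_i(0)$ is nonincreasing in $i$.

If it is $1/2$, then $i<I$, because $E_i$ has slope $k>0$ for $i\ge I$. In this case
$$e(s)\ge w_i(1/2)\ge w_i(\rho_*)\ge0.$$
By (12), the slide to $s(i,\rho_*)$ costs at most $e(s)+\beta$. By (15), continuing to $s(L+1,\rho_*)$ costs at most $\beta$. The final slide to $s^1$ costs at most $1$. Hence $\gamma=\beta$. $\square$

For example, $\beta=4/3$ is obtained with $b=2$, $\rho_*=1/6$ and $k=2$, using four up steps followed by three down steps. The dimension is $20$.

## 7 Remaining exponents and scope

*Proof of Theorem 1.1.* The two-sided bounds and the rationality of $\gamma$ follow from Lemma 2.3, Lemma 3.2 and Proposition 3.3. The inequality $\gamma\ge\kappa$ is part of (6).

Suppose that $\kappa=0$, and use the presentation (5). A block that shares no monomial with another block is a direct factor of $\mathcal T$. One fast jump sends it to a minimizer of its contribution to the height, so deleting it does not change (6). Delete in this way all coordinates with $0<z_j^*<1$.

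A remaining fast jump that is not a slide changes the leader of some $y_i$. No monomial contains both $y_i$ and $1-y_i$. The point with both of these entries equal to zero therefore belongs to $\mathcal T$, and the jump can be replaced by two slides at no extra cost. In a path of slides, each intermediate point may be replaced by a minimizer of $e$ on the intersection of the two charts involved. Such an intersection is a face of each chart. By the last paragraph of the proof of Lemma 3.2, it now suffices to show that the polytopes $\mathcal T_\alpha$ have half-integral vertices.

Reflect coordinates so that the leaders of $\alpha$ correspond to $y=0$. The constraints from (5) are $2s_{u_j}\ge1$ and, for sets $A$ of $y$ coordinates,
$$\sum_{i\in A}s_{y_i}\ge1\ \text{ if }q(1_A,z^*)>0,\qquad s_{u_j}+\sum_{i\in A}s_{y_i}\ge1\ \text{ if }\partial_{z_j}q(1_A,z^*)\ne0.$$
A multiaffine polynomial of degree at most $r$ that is nonzero at $1_A$ is nonzero at some $1_{A'}$ with $A'\subset A$ and $|A'|\le r$. Since $q$ is quadratic, each constraint follows from one with at most two terms.

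We can now argue as for fractional vertex covers [15]. Add $\theta$ to all entries in $(0,1/2)$ and subtract it from all entries in $(1/2,1)$. Tight constraints stay tight, so this is feasible for small $\theta$ of either sign. A vertex therefore has no such entries, and $2\gamma$ is an integer.

Finally, let $q$ be convex. Then $\Omega$ is convex. Join two independent uniform points of $\Omega$ by $\lceil\sqrt a\rceil$ equal steps. Every intermediate point has density at most $2^d/|\Omega|$, so (7) and (3) give $t_{\rm rel}\lesssim a$. This proves $\gamma=1$ when $\kappa=1$.

When $\kappa=0$, the coordinates $y$ have zero rows in the positive semidefinite Hessian. So $q$ is an affine function of $y$ plus a function of $z$. The expansion preceding (5) then gives a presentation in which each monomial involves a single block. Every block is a direct factor, and $\gamma=0$. $\square$

*Proof of Corollary 1.3.* Theorem 1.1 excludes all other values. The convex energies $x_1^2$ and $(x_1-x_2)^2$ give $0$ and $1$, and Theorem 1.2 gives every rational above $1$. For $1/2$, take
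$$q=\sum_{j=1}^2\big[u_j(u_j+y)+v_j(v_j+1-y)\big].$$
Stationarity forces $u=v=0$, so $q$ is benign and $\kappa=0$. There are two symmetric charts. If $p$ is the nonleading entry of the $y$ block, the least height is $4+p-2\min\{p,1/2\}$. Its minimum is $7/2$, and its value on the intersection $p=0$ is $4$. As above, only slides need be considered, so $\gamma=1/2$. $\square$

The examples of Theorem 1.2 are nonconvex and do not conflict with [1]. They show that its order-$a$ bound, which holds at the level of exponents for all convex quadratics, is destroyed by arbitrarily small benign perturbations.

All statements concern exact conditional updates with uniform random scan, for fixed $q$ as $a\to\infty$. The constants in Theorem 1.2 depend on $\epsilon$, and the dimension depends on $\beta$. The powers of $\log a$ are not determined, and quadratics with nonminimizing stationary points are not covered.
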